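# Nearly Linear-Time Contact Dynamics for Well-Conditioned Kinematic Trees using Early Elimination of Contact Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recursive algorithms compute the dynamics of a kinematic tree with $n$ links and $m$ equality constraints in $O(n+m)$ operations. We extend this bound to unilateral and frictional contact with the environment, at the price of logarithmic factors and a polynomial in a given condition number $\kappa$. If the Delassus matrix is symmetric positive definite with condition number at most $\kappa$, we compute the exact unilateral contact forces in $O(n+\kappa^3m\log(\kappa m)\log(n+m))$ real arithmetic operations. For MuJoCo-type soft contacts, $\kappa$ is bounded by a quantity local to each link. For Coulomb friction we assume instead that $\kappa$ bounds the matrix norm, the friction coefficients, and the ratio of the distance from the solution set to the residual. We then gain each bit of accuracy in $(n+m)(\kappa\log(n+m))^{O(1)}$ operations. For planar friction, written as a complementarity problem, the same count gives an exact solution if $\kappa$ also bounds the conditioning of the active columns at every solution. The frictional results need neither convexity nor uniqueness, but their exponents are large. All results are theoretical.

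## I. INTRODUCTION

Simulating a robot means computing contact forces at every time step, and for large mechanisms this is usually the dominant cost. When the constraints are equalities, the problem is well understood. Sathya, Bruyninckx, Decré and Pipeleers [1] write Gauss' principle as a linear quadratic regulator problem and eliminate the multipliers early, which takes $O(n+m)$ operations. A real contact, however, may be open, sticking or sliding, and their recursion applies only once these modes are known. They list unilateral and frictional contact as future work.

There are two obstacles. First, Coulomb friction makes the problem nonconvex. Second, an approximate solution reveals the mode of a contact only if its force or separation exceeds the error. These quantities can be spread over $m$ unrelated orders of magnitude, even in a well-conditioned problem, and one sweep per order of magnitude already costs $m(n+m)$. We show that at each order of magnitude it suffices to visit roughly as many contacts as become visible there.

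### A. Related work

Baraff computes contact forces by pivoting [3], and combines this with a linear-time treatment of the joints [4]. The contact matrix is dense in this approach, and no polynomial bound on the number of pivots is given. MuJoCo uses a convex soft contact model and solves it iteratively [5]. Proximal versions of the algorithms in [1] cost $O(n+m)$ per iteration [6].

Linear and convex quadratic programs of small treewidth can be solved to accuracy $\varepsilon$ in nearly linear time multiplied by $\log(1/\varepsilon)$ [7], [8]. These methods depend only logarithmically on the conditioning, which is better than our dependence. However, they require convexity, and the accuracy needed to identify all modes depends on the applied forces.

Exact algorithms whose cost is independent of the right-hand side go back to Tardos [9] and now cover separable convex quadratic objectives [10]. A strongly polynomial algorithm for general linear programming has also been announced; see [11]. These bounds are far from linear. Tridiagonal and Hessenberg P-matrix complementarity problems are solvable in polynomial time, and Gärtner and Sprecher ask about larger fixed bandwidths [12]. Box-constrained quadratic programs on forests are solvable in quadratic time [13]. We know of no published subquadratic exact algorithm for unilateral contact on a kinematic tree, even for fixed $\kappa$.

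With sliding friction, deciding whether contact forces exist is NP-complete [14]. See [15] for a recent account of frictional models and solvers.

We borrow several ideas. Balanced assembly comes from divide-and-conquer dynamics [16] and hierarchically semiseparable matrices [17]. Fixing a variable that exceeds the error is Tardos' principle [9]. Keeping iterates as sparse as the solution appears in adaptive wavelet methods [18] and homotopy methods for the lasso [19]. Charging work to the scale of each entry appears in entrywise solvers for diagonally dominant systems [20]. Dynamic programming on rounded states is standard for nonconvex problems on trees [21], [22].

### B. Contributions

All counts below are real arithmetic operations, and each contact acts on one link or on a link and its parent.

*1) Exact convex contact:* If the Delassus matrix is symmetric with eigenvalues in $[1,\kappa]$, we solve the unilateral contact problem exactly in $O(n+\kappa^3m\log(\kappa m)\log(n+m))$ operations, for arbitrary applied forces (Theorem 1). For a fixed contact softness, this is within two logarithmic factors of the bound in [1].

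*2) Coulomb friction:* For any solvable instance with bounded matrix norm and friction coefficients, we reduce the residual to a fixed fraction of a given bound on a solution's norm in nearly linear time. Under a global error bound with bounded constant, every further bit also takes nearly linear time (Theorem 2). The circular friction cone is not relaxed.

*3) Exact nonconvex contact:* We solve any linear complementarity problem with the structure of a kinematic tree exactly in $(n+m)(\kappa\log(n+m))^{O(1)}$ operations. Here $\kappa$ bounds the matrix norm, the error bound constant and the conditioning of the active columns at each solution (Theorem 3). This covers planar Coulomb friction, including instances with many solutions.

### C. Organization

Section II states the problem and the assumptions. Section III develops the elimination scheme shared by all our algorithms. Section IV treats convex contact, Section V treats Coulomb friction, and Section VI makes the nonconvex solver exact. Section VII discusses limitations, and Section VIII concludes.

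## II. BACKGROUND

### A. Notation and Convention

Norms are Euclidean or spectral, and $x^+=\max(x,0)$ entrywise. An operation is one of $+,-,\times,\div,\sqrt{\ }$ or a comparison of real numbers. The bound $\kappa\ge2$ is part of the input. Table I lists the main symbols.

**TABLE I: Notation**

| Symbol | Definition |
|---|---|
| $n,\ m,\ \ell$ | Number of links, number of constraint rows, $\log_2(2+n+m)$ |
| $\lambda,\ w$ | Constraint forces and constraint accelerations |
| $G,\ q$ | Delassus matrix and free constraint acceleration |
| $\mathcal C,\ \mathcal Z$ | States obeying the contact laws, and the solution set |
| $\mathcal T,\ h$ | Balanced cluster tree and its height |
| $\mathcal U,\ \mathcal E$ | Undecided and free coordinates |
| $s(z)$ | Number of contacts at which $z$ is nonzero |

### B. Preliminaries

At a given state of the robot,
$$w=G\lambda+q,\qquad G=JM^{-1}\tilde J^T+R. \tag{1}$$
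Here $M$ is the joint-space inertia matrix, $J$ is the constraint Jacobian, and $R$ is a compliance with one diagonal block per contact. The force directions $\tilde J$ equal $J$, unless a known sliding friction force is added to the normal force. A time-stepping scheme has the same form, with impulses $\lambda$ and velocities $w$.

Contact $j$ owns at most three rows. Its law requires $z_j=(\lambda_j,w_j)$ to lie in
$$\mathcal C_j=\{(\varphi(x),\ \varphi(x)-x)\},$$
where $x$ is arbitrary and $\varphi$ is one of the following maps [23].

- *Bilateral:* $\varphi(x)=x$, which means $w_j=0$.
- *Unilateral:* $\varphi(x)=x^+$, which means $\lambda_j,w_j\ge0$ and $\lambda_jw_j=0$.
- *Coulomb:* $\varphi(x_n,x_t)$ consists of $x_n^+$ and the projection of $x_t$ onto the disk of radius $\mu x_n^+$.

Each $\varphi$ is $O(1+\mu)$-Lipschitz, and $x=\lambda_j-w_j$. Let $\mathcal C=\prod_j\mathcal C_j$. The contact problem is to find a point of
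$$\mathcal Z=\{z\in\mathcal C: r(z)=0\},\qquad r(z):=G\lambda+q-w. \tag{2}$$
If all contacts are unilateral, this is a linear complementarity problem (LCP).

**Remark 1.** Planar Coulomb friction is an LCP. Replace the tangential row by two unilateral rows with multipliers $u_1,u_2$ and slacks $u_1',u_2'$, and set
$$\lambda_t=u_1-u_2-\mu\lambda_n,\qquad u_1'=w_t+u_2,\qquad u_2'=u_2-u_1+2\mu\lambda_n .$$
Complementarity gives $u_2=(u_1-2\mu\lambda_n)^+$, so $\lambda_t=\min(u_1,2\mu\lambda_n)-\mu\lambda_n$. Moreover, $w_t>0$ forces $\lambda_t=-\mu\lambda_n$, and $w_t<0$ forces $\lambda_t=\mu\lambda_n$. Conversely, every Coulomb state arises from $u_1-u_1'=\lambda_t-w_t+\mu\lambda_n$.

### C. Tree circuits

A *tree circuit of width $\omega$* for a matrix is an acyclic circuit of linear gates that multiplies by that matrix and is laid out on a tree as follows. The tree has $O(n+m)$ nodes and degree at most three. Each node holds at most $\omega$ gates and the inputs and outputs of at most one contact. Wires stay within a node or join adjacent nodes. Throughout, $\omega$ is a constant.

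The matrix in (1) has such a circuit. Let $S_i$ be the motion subspace of joint $i$, $H_i^A$ the articulated inertia, $D_i=S_i^TH_i^AS_i$, and $P_i=I-H_i^AS_iD_i^{-1}S_i^T$. These quantities and $q$ are computed in $O(n+m)$ operations [1], [2]. The accelerations caused by contact wrenches $f_i^c$ satisfy
$$f_i=f_i^c+\sum_{k\text{ child of }i}P_kf_k,\qquad a_i=P_i^Ta_{\pi(i)}+S_iD_i^{-1}S_i^Tf_i,\qquad a_0=0, \tag{3}$$
where $\pi(i)$ is the parent of link $i$. We replace each link by a path of nodes that add forces and copy accelerations, with one node per child and per contact. This gives a tree circuit whose width is an absolute constant. Remark 1 adds only a bounded number of gates per contact.

### D. Regularity

For nonconvex problems we use the following conditions.

**(R1)** The set $\mathcal Z$ is nonempty, and $\operatorname{dist}(z,\mathcal Z)\le\kappa\|r(z)\|$ for all $z\in\mathcal C$.

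**(R2)** For every $z^*\in\mathcal Z$, the columns of $[G,\,-I]$ indexed by the nonzero coordinates of $z^*$ have smallest singular value at least $1/\kappa$.

A state $z\in\mathcal C$ solves the problem with $q$ replaced by $q-r(z)$. Hence (R1) says that a small change in $q$ cannot create a solution far from all existing ones.

**Remark 2.** For an LCP with a unique solution, (R1) implies (R2): apply (R1) to small perturbations of the nonzero coordinates of $z^*$. Every P-matrix LCP satisfies (R1) for some $\kappa$ [24].

## III. EARLY ELIMINATION ON A BALANCED TREE

This section shows how to eliminate a decided contact, and how to evaluate the remaining problem at a sparse point, without sweeping the whole mechanism.

### A. Nested form

Let $N$ be a symmetric matrix and $b$ a vector. Let $\mathcal T$ be a binary tree whose leaves each hold the coordinates of at most one contact. Subscript $v$ denotes restriction to the coordinates below node $v$. A *nested form* of $(N,b)$ consists of matrices $U_v$ with at most $d$ columns such that $U_{\rm root}=b$ and, at a node with children $v_1,v_2$,
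$$N_v=\operatorname{diag}(N_{v_1},N_{v_2})+UB_vU^T,\qquad U_v=UT_v,\qquad U:=\operatorname{diag}(U_{v_1},U_{v_2}). \tag{4}$$
Only the small matrices $B_v,T_v$ and the data at the leaves are stored.

**Lemma 1.** *If $N$ has a tree circuit of width $\omega$, then for any $b$ a nested form with $d=O(\omega)$ and height $h=O(\ell)$ can be computed in $O(n+m)$ operations.*

*Proof.* Frederickson's topology tree [25] merges the nodes of a tree of degree three, two connected clusters at a time, so that at most three edges leave any cluster. It has logarithmic height and is built in linear time. We take it as $\mathcal T$.

The part of the circuit inside cluster $v$ receives inputs $z_v$ and $O(\omega)$ entering signals $\xi$. It produces outputs $O_vz_v+X_v\xi$ and leaving signals $Y_v^Tz_v+Z_v\xi$. When two clusters merge, the signals between them solve a linear system of size $O(\omega)$ built from $Z_{v_1}$ and $Z_{v_2}$. Its matrix is the identity minus a nilpotent matrix, because the circuit is acyclic. Solving it gives $Z_v$ and small matrices $C,C',C''$ with
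$$O_v=\operatorname{diag}(O_{v_1},O_{v_2})+XCY^T,\qquad X_v=XC',\qquad Y_v=YC'',$$
where $X$ and $Y$ are block diagonal over the children.

Put $U_v=[X_v,Y_v,b_v]$. The symmetric parts of the $O_v$ obey a recursion of the form (4) and equal $N$ at the root. To turn them into principal submatrices of $N$, go down the tree. Remove each diagonal block $\Theta$ of $B_v$, and add $T_{v_i}\Theta T_{v_i}^T$ to $B_{v_i}$ at the corresponding child. At a leaf, add $U_{v_i}\Theta U_{v_i}^T$ to the leaf matrix instead. ∎

### B. Elimination of decided coordinates

We split the coordinates into *undecided* ones $\mathcal U$, *free* ones $\mathcal E$, and *removed* ones, which are set to zero and deleted. Assume $N\succeq0$ and $N[\mathcal E,\mathcal E]\succ0$.

Given a node $v$ and a vector $\xi$, choose the free coordinates below $v$ so that the free rows of $N_vz+U_v\xi$ vanish. Block elimination gives
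$$(N_vz+U_v\xi)_{\mathcal U}=N_v'z_{\mathcal U}+U_v'\xi,\qquad U_v^Tz=U_v'^Tz_{\mathcal U}-\Omega_v\xi. \tag{5}$$
Here $N_v'$ is the Schur complement and $\Omega_v=U_v[\mathcal E]^TN_v[\mathcal E,\mathcal E]^{-1}U_v[\mathcal E]$. Let $W_v=U_v'^TU_v'$. We write $U',\Omega,W$ for the block diagonal matrices over the two children, and $N',b'$ for $N_v',U_v'$ at the root.

**Lemma 2.** *The matrix $I+B_v\Omega$ is invertible. With $B_v'=(I+B_v\Omega)^{-1}B_v$ and $T_v'=(I+B_v\Omega)^{-1}T_v$,*
$$N_v'=\operatorname{diag}(N_{v_1}',N_{v_2}')+U'B_v'U'^T,\quad U_v'=U'T_v',\quad \Omega_v=T_v^T\Omega T_v',\quad W_v=T_v'^TWT_v'. \tag{6}$$

*Proof.* By (4) and the determinant lemma, $\det(I+B_v\Omega)$ is the determinant of the free block of $N_v$ divided by those of the children. It is therefore positive.

By (4), the children see the vector $\zeta=B_vU^Tz+T_v\xi$. By (5) for the children, $U^Tz=U'^Tz_{\mathcal U}-\Omega\zeta$. Hence
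$$\zeta=B_v'U'^Tz_{\mathcal U}+T_v'\xi. \tag{7}$$
Substituting (7) into (5) for the children gives (6). ∎

We store $B_v',T_v',\Omega_v,W_v$. They depend only on decisions below $v$, so *deciding one contact costs $O(h)$ operations*.

### C. Partial sweeps

For a vector $z$ on $\mathcal U$, let $g=N'z+b'$, and call $v$ *open* if $z_v\ne0$. At most $(h+1)s(z)$ nodes are open.

A backward sweep over the open nodes computes $U_v'^Tz_v$ by (6). A forward sweep then starts from $\xi_{\rm root}=1$ and computes $(\xi_{v_1},\xi_{v_2})=\zeta$ by (7). It maintains $g_v=N_v'z_v+U_v'\xi_v$. In particular,
$$z_v=0\quad\Longrightarrow\quad g_v=U_v'\xi_v,\qquad \|g_v\|^2=\xi_v^TW_v\xi_v. \tag{8}$$
Thus the size of $g$ on a subtree is known without entering it, and entering costs $O(1)$ per visited node. A sweep over all nodes recovers the free coordinates.

## IV. CONVEX CONTACT

### A. Problem formulation

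Consider an LCP with $G$ symmetric and $I\preceq G\preceq\kappa I$. After scaling, this covers hard frictionless contact when $J$ has full row rank. It also covers the soft model of [5] with pyramidal cones, in which $R$ is diagonal and positive definite.

**Remark 3.** Suppose that the soft contacts on link $i$ constrain $K_ia_i$ and have compliance $R_i$, and let $H_i$ be the link's inertia. Then $\lambda^TJM^{-1}J^T\lambda$ is the maximum of $\sum_i(2\lambda_i^TK_ia_i-a_i^TH_ia_i)$ over accelerations allowed by the joints. Dropping the joints can only increase it. After scaling the rows by $R^{-1/2}$, the eigenvalues of $G$ therefore lie between $1$ and
$$1+\max_i\|R_i^{-1/2}K_iH_i^{-1}K_i^TR_i^{-1/2}\|.$$
This bound does not depend on the number of links or the shape of the tree.

We apply Section III to $N=G/\kappa$ and $b=q/\kappa$, with coordinates $\lambda$. Let $(\lambda^*,w^*)$ be the unique solution and $x^*=\lambda^*-w^*/\kappa$, so that $\lambda^*=(x^*)^+$. A coordinate is freed once we know $x_j^*>0$, and removed once we know $x_j^*<0$. By (5),
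$$x^*_{\mathcal U}=\Phi(x^*_{\mathcal U}),\qquad \Phi(x):=(I-N')x^+-b'. \tag{9}$$
Schur complements of principal submatrices of $N$ have eigenvalues in $[1/\kappa,1]$. So $\Phi$ is a contraction with factor $1-1/\kappa$. Comparing (9) with $\Phi(0)=-b'$ gives
$$\|x^*_{\mathcal U}\|\le\kappa\|b'\|,\qquad \|b'\|\le2\|x^*_{\mathcal U}\|. \tag{10}$$

### B. Algorithm

Let $\gamma=1-1/(2\kappa)$, and let $\operatorname{soft}_\theta(x)=\operatorname{sign}(x)(|x|-\theta)^+$ entrywise.

**Algorithm 1: Exact convex contact.** Start with all coordinates undecided and $\theta=\infty$. Repeat:

1. If $\kappa\|b'\|\le\theta$, set $\bar x\leftarrow0$ and $\theta\leftarrow\kappa\|b'\|$. If $\theta=0$, set $\lambda_{\mathcal U}=0$, recover $\lambda_{\mathcal E}$ by a full sweep, and stop.
2. Set $\bar x\leftarrow\operatorname{soft}_\theta(\Phi(\bar x))$ and then $\theta\leftarrow\gamma\theta$.
3. Decide every $j$ with $|\bar x_j|>2\kappa\sqrt m\,\theta$ according to the sign of $\bar x_j$, and drop it from $\bar x$.

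Line 2 uses a partial sweep for $z=\bar x^+$. On a node that is not open, $\Phi(\bar x)_v=-g_v$. We enter such a node only if $\|g_v\|>\theta$, since otherwise the thresholded vector vanishes there.

### C. Computational complexity

**Theorem 1.** *Let $G$ be symmetric with $I\preceq G\preceq\kappa I$, given by a tree circuit of bounded width. For every $q$, Algorithm 1 solves the LCP exactly in $O(n+\kappa^3m\,\ell\log(\kappa m))$ operations.*

*Proof.* Let $\theta_k$ and $e_k=\|\bar x-x^*_{\mathcal U}\|$ be the values after line 1 of iteration $k$, and put
$$a_k^2=\sum_{j\in\mathcal U}\min\{1,(x_j^*/\theta_k)^2\}\le m.$$
Soft thresholding is nonexpansive and moves $x^*_{\mathcal U}$ by $\theta_ka_k$. The error after line 2 is therefore at most
$$(1-1/\kappa)e_k+\theta_ka_k. \tag{11}$$

*Correctness.* A reset in line 1 gives $e_k\le\theta_k$ by (10). If $e_k\le2\kappa\sqrt m\,\theta_k$, then (11) is at most $2\kappa\sqrt m\,\gamma\theta_k$. By induction, the error never exceeds $2\kappa\sqrt m\,\theta$, so every decision is correct. If $\theta=0$, then $x^*_{\mathcal U}=0$ by (10), and the output is exact.

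*Number of iterations.* The threshold shrinks by at least the factor $\gamma$ per iteration. Contact $j$ is decided, at the latest, once $|x_j^*|>4\kappa\sqrt m\,\theta$. Hence there are $O(\kappa\log(\kappa m))$ iterations in which $j$ is undecided and $\theta_k\le2\kappa\sqrt m\,|x_j^*|$. After line 1 we have $\theta_k\le\kappa\|b'\|$, so by (10) some undecided $j$ satisfies this inequality. The number of iterations is thus $\bar k=O(\kappa m\log(\kappa m))$.

The same count bounds the contribution of $j$ to $\sum_ka_k^2$ while $\theta_k\le|x_j^*|$. The earlier contributions form a geometric series with sum $O(\kappa)$. So $\sum_ka_k^2=O(\kappa m\log(\kappa m))$.

*Accumulated error.* Put $t_k=e_k/\theta_k$. Since $(1-1/\kappa)/\gamma\le\gamma$ and $1/\gamma\le2$, bound (11) gives $t_{k+1}\le1+\gamma t_k+2a_k$, whether or not a reset occurs. Also $t_1\le1$. Taking Euclidean norms of these sequences gives $\|t\|\le2\kappa(\sqrt{\bar k}+2\|a\|)$. Therefore
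$$\sum_k(t_k^2+a_k^2)=O(\kappa^3m\log(\kappa m)).$$

*Work.* If $\|\Phi(\bar x)_v\|>\theta_k$, then $x^*_v$ or $\Phi(\bar x)_v-x_v^*$ has norm above $\theta_k/2$. Among pairwise disjoint nodes, at most $4a_k^2$ are of the first kind and at most $4t_k^2$ of the second. This bounds the number of such nodes at each depth, and also the support of the new $\bar x$, which determines the open nodes of the next iteration. All sweeps together cost $O(h(\bar k+\sum_k(t_k^2+a_k^2)))$. The decisions cost $O(hm)$, and the setup and final sweep cost $O(n+m)$. ∎

## V. COULOMB FRICTION

### A. Problem formulation

We now assume only that $\|G\|\le\kappa$ and that all friction coefficients are at most $\kappa$. Put
$$A=\frac{[G,\,-I]}{1+\kappa},\qquad \chi=\kappa(1+\kappa),\qquad F(z)=\frac{\|r(z)\|^2}{(1+\kappa)^2}=z^TNz+2b^Tz+F(0),$$
where $N=A^TA$ and $0\preceq N\preceq I$. Condition (R1) becomes $\operatorname{dist}(z,\mathcal Z)\le\chi\sqrt{F(z)}$. Following the circuit for $A$ by its transpose gives a tree circuit for $N$, so Section III applies with coordinates $z=(\lambda,w)$.

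With a view to Section VI, we allow some contacts to be decided already. Let $F'(z)$, for $z$ on $\mathcal U$, be the minimum of $F$ over the free coordinates. Then
$$F'(z)=z^TN'z+2b'^Tz+F(0)-\Omega_{\rm root}=\|A'z+q'\|^2,$$
where $A'$ is $A_{\mathcal U}$ projected orthogonally off the range of $A_{\mathcal E}$, and $q'$ is the same projection of $q/(1+\kappa)$. In particular, $\|A'\|\le1$.

We are given $\bar z\in\mathcal C_{\mathcal U}$ and a scale $\sigma>0$ with $F'(\bar z)\le\sigma^2$. Then $g=N'\bar z+b'$ has norm at most $\sigma$. We search near $\bar z$, measuring distance by the 1-Lipschitz function
$$\nu(z)=\big(\|z-\bar z\|^2+\sigma^2+\|g\|^2\big)^{1/2}.$$
The search has a *dense mode*, valid for all contact laws, and a *sparse mode* for LCPs.

**Lemma 3.** *Fix $\rho\ge2$ and $0<\alpha<1$. For some $t_0=(\kappa\rho\ell/\alpha)^{O(\omega)}$, one can compute a list of at most $t_0$ points of $\mathcal C_{\mathcal U}$, with their values of $\nu$, $F'$ and $s$, having the following property. For every $z\in\mathcal C_{\mathcal U}$ with $\nu(z)\le\rho\sigma$, the list contains a point $\hat z$ with*
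$$\nu(\hat z)\le\nu(z)+\alpha\sigma,\qquad F'(\hat z)\le F'(z)+\alpha^2\sigma^2,\qquad s(\hat z)\le2s(z).$$
*The dense mode costs $(n+m)t_0$, including writing out one point. The sparse mode costs $(1+s(\bar z))t_0$, and writing out $\hat z$ costs a further $s(\hat z)t_0$. It uses tables that cost $(n+m)t_0$ to build and $t_0$ to update after a decision.*

The next subsection proves the lemma.

### B. Dynamic programming solution

*1) Coordinates:* By factoring $W_v$, we obtain coordinates for an orthonormal basis $\hat U_v$ of the range of $U_v'$. For a vector $\Delta$, put $y_v=\hat U_v^T\Delta_v$ and $Y=(y_{v_1},y_{v_2})$. By (6), there are small computable matrices with
$$y_v=\hat T_vY,\qquad \Delta_v^TN_v'\Delta_v=\sum_{i=1,2}\Delta_{v_i}^TN_{v_i}'\Delta_{v_i}+Y^T\hat B_vY. \tag{12}$$
We have $\|\hat T_v\|\le1$, since it is a product of matrices with orthonormal rows or columns. We also have $\|\hat B_v\|\le1$, since it represents the difference of two matrices lying between $0$ and $I$.

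*2) Signatures:* In dense mode, the *terminals* are all the leaves. In sparse mode, they are the leaves where $\bar z\ne0$ and the maximal nodes where $\bar z=0$. Let $p$ be their number; in sparse mode $p\le1+hs(\bar z)$. A partial sweep gives $g_u$ at each terminal $u$, explicitly or in the form (8).

At a terminal or an ancestor of terminals, the *signature* of $z_v=\bar z_v+\Delta_v$ is $(\nu_v,y_v,c_v,s(z_v))$, where
$$\nu_v^2=\|\Delta_v\|^2+\sum_{u\text{ terminal below }v}\Big(\frac{\sigma^2}{p}+\|g_u\|^2\Big),\qquad c_v=\Delta_v^TN_v'\Delta_v+2g_v^T\Delta_v .$$
A terminal counts as below itself. At the root, $\nu_v=\nu(z)$ and $F'(z)=F'(\bar z)+c_v$.

We also use *homogeneous signatures* at all nodes, defined by the same formulas with $\bar z=0$, $g=0$ and $\sigma=0$. For both kinds, $\|y_v\|$ and $\|g_v\|$ are at most $\nu_v$, and (12) gives a parent's signature from those of its children.

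A signature $(\nu',y',c',s')$ is a *$(\delta,\epsilon)$-cover* of $(\nu,y,c,s)$ if
$$|\nu'-\nu|\le\delta\nu,\qquad\|y'-y\|\le\delta\nu,\qquad c'\le c+\epsilon\nu^2,\qquad s'\le(1+\delta)s .$$
For $\delta,\eta\le1$, the following rules hold.

- *Composition.* A $(\delta',\epsilon')$-cover of a $(\delta,\epsilon)$-cover is a $(\delta+2\delta',\epsilon+4\epsilon')$-cover, because $\nu'\le2\nu$.
- *Merging.* $(\delta,\epsilon)$-covers at both children give a $(\delta,\epsilon+3\delta)$-cover at the parent. Indeed, $\nu^2=\nu_{v_1}^2+\nu_{v_2}^2$, so $Y$ moves by at most $\delta\nu$ and $Y^T\hat B_vY$ by at most $\delta(2+\delta)\nu^2$.
- *Moving.* Moving $\Delta_v$ by at most $\eta\nu$ without increasing $s$ gives an $(\eta,5\eta)$-cover. The quadratic part of $c$ changes by at most $3\eta\nu^2$, and the linear part by at most $2\eta\nu^2$.
- *Pruning.* Sort candidates into cells. Use geometric bins of ratio $1+\eta$ for $\nu$ and for $s$, with a separate bin for $s=0$. For $y$, use a grid whose cells have diameter $\eta$ times the lower end of the $\nu$-bin. The candidate with the least $c$ in a cell is an $(\eta,0)$-cover of the others in that cell.

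*3) Tables:* In sparse mode, each node stores a list of unit vectors of its cone $\mathcal C_v$ of undecided contact states. Their nonnegative multiples cover all of $\mathcal C_v$ in the homogeneous sense.

A leaf stores its two coordinate vectors, or nothing if it has no undecided contact. An internal node forms the vectors $(u_1\cos\phi,\ u_2\sin\phi)$. Here $u_1,u_2$ range over the children's lists, and $\phi$ ranges over a grid of spacing at most $\eta$ on $[0,\pi/2]$ that includes both endpoints. If one list is empty, only the other is used. The node then prunes.

To cover a given vector, merge covers of its two parts, move the angle to the grid while keeping endpoint angles fixed, and apply pruning. Covers are invariant under scaling, so this is valid at every length.

Entries are stored as signatures with pointers to the children's entries. A table depends only on decisions below its node. A decision therefore requires rebuilding at most $h+1$ tables.

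*4) Terminal lists:* We only need to cover points with $\sigma/\sqrt p\le\nu\le\rho\sigma$.

At a leaf terminal with an undecided contact, write $\bar z_j=(\varphi(\bar x),\varphi(\bar x)-\bar x)$. Any target has $\|x-\bar x\|\le\sqrt2\,\nu$. For each radius $t=2^i\sigma/\sqrt p\le\rho\sigma$, list the states given by a grid in the ball of radius $3t$ around $\bar x$, with spacing a small constant times $\eta t/\kappa$. Also list the zero state. Taking $t\le\nu<2t$ shows that every target is within $\eta\nu$ of a listed state whose $s$ is no larger. The moving rule applies.

At a terminal $u$ with $\bar z_u=0$ in sparse mode, we use the table instead. By (8), $g_u$ lies in the range of $\hat U_u$, so the linear part of $c$ is a function of $y$. A homogeneous $(\delta,\epsilon)$-cover is therefore a $(\delta,\epsilon+2\delta)$-cover in the present sense. We list zero and the table entries at geometrically spaced lengths, with ratio $1+\eta$, from $\eta\sigma/\sqrt p$ to $2\rho\sigma$. Rounding a length down to this set is again a move. A terminal without undecided contacts lists only the empty state.

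*5) Backward sweep:* At each ancestor of the terminals, we merge all pairs from the children's lists, discard those with $\nu>2\rho\sigma$, and prune. No cover of a target is discarded as long as $\delta\le1$.

Each level of $\mathcal T$, inside or above a terminal, adds $O(\eta)$ to $\delta$ and $O(\delta+\eta)$ to $\epsilon$. At the root, $\delta=O(h\eta)$ and $\epsilon=O(h^2\eta)$. Choosing $\eta$ as a small constant times $\alpha^2/(\rho h)^2$ gives the three inequalities of Lemma 3.

Every list has $(\kappa\rho\ell/\alpha)^{O(d)}$ entries, and the work per node is polynomial in this size. A point is written out by following pointers and skipping zero parts. Since $d=O(\omega)$, this proves Lemma 3. ∎

### C. Computational complexity

**Theorem 2.** *Let $G$ be given by a tree circuit of width $\omega$, with $\|G\|\le\kappa$. Let the contacts be bilateral, unilateral, or Coulomb with $\mu\le\kappa$, and let $0<\varepsilon\le1/2$.*

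*(a) Given $\sigma>0$ such that a solution of norm at most $\sigma$ exists, one can find $z\in\mathcal C$ with $\|r(z)\|\le\varepsilon\sigma$ in $(n+m)(\kappa\ell/\varepsilon)^{O(\omega)}$ operations.*

*(b) Under (R1), one can find $z\in\mathcal C$ with $\|r(z)\|\le\varepsilon\|q\|$, and hence within $\kappa\varepsilon\|q\|$ of a solution, in $(n+m)(\kappa\ell)^{O(\omega)}\log(1/\varepsilon)$ operations.*

*Proof.* Use the dense mode with no decided contacts and $\rho=2$. Suppose a solution $z^*$ lies within $\sigma$ of $\bar z$. Then $F(\bar z)\le\sigma^2$ and $\nu(z^*)\le\sqrt3\,\sigma$, so the list contains a point with $F\le\alpha^2\sigma^2$.

For (a), take $\bar z=0$ and $\alpha=\varepsilon/(1+\kappa)$.

For (b), start at $\bar z=0$ and repeat the search with $\sigma=\chi\sqrt{F(\bar z)}$ and $\alpha=1/(2\chi)$, stopping if $\sigma=0$. By (R1), a solution lies within $\sigma$ of $\bar z$. Each search therefore halves the residual. ∎

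## VI. EXACT RESOLUTION OF NONCONVEX CONTACT

We now consider an LCP satisfying (R1) and (R2), and combine the sparse mode with early elimination. Deciding a contact frees one of its two coordinates and removes the other.

Since the solution need not be unique, the iterates can drift from one solution toward another. Work spent on contacts that later return to zero could then be wasted. We control this by trading sparsity against the length of a step.

### A. Algorithm

Put
$$L=2+\lceil\log_2(1+4m)\rceil,\qquad\beta=\frac1{12\chi L},\qquad\alpha=\frac{\beta}{2\chi},\qquad\rho=L+2 .$$

**Algorithm 2: Exact nonconvex contact.** If $q=0$, return $0$. Otherwise build the tables, and set $\bar z=0$ and $\sigma=\chi\sqrt{F(0)}$. Repeat:

1. Run the sparse search. Among the listed points with $F'\le2\alpha^2\sigma^2$, let $\hat z$ minimize the score $(1+4s(\hat z))\,2^{\lceil\nu(\hat z)/\sigma\rceil}$.
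2. Set $\sigma^+=\chi\sqrt{F'(\hat z)}$. If $\sigma^+=0$, recover the free coordinates by a full sweep and stop.
3. For each contact with $\|\hat z_j\|\ge\sigma$, free its nonzero coordinate and remove the other.
4. Let $\bar z$ be $\hat z$ restricted to the undecided contacts, and set $\sigma\leftarrow\sigma^+$.

### B. Correctness

We show that each iteration starts with a *reference solution* $z^*\in\mathcal Z$ such that
$$\|z^*_{\mathcal U}-\bar z\|\le\sigma,\qquad z_i^*\ge6\chi L\sigma\quad\text{for all }i\in\mathcal E. \tag{13}$$
Initially this is (R1). Assume (13). By complementarity, the removed coordinates of $z^*$ vanish. So $F'(z^*_{\mathcal U})=0$ and $F'(\bar z)\le\sigma^2$. By (R2), $\|u\|\le\chi\|A_{\mathcal E}u\|$ for all $u$, so the free block of $N$ is positive definite. Lemmas 2 and 3 therefore apply.

*Competitors.* Let $z^\circ$ be any solution whose removed coordinates vanish and for which $\nu(z^\circ_{\mathcal U})\le(L+1)\sigma$. Let $s^\circ$ count the undecided contacts with $\|z_j^\circ\|\ge\alpha\sigma/\sqrt m$. Setting the other undecided contacts to zero moves $z^\circ_{\mathcal U}$ by at most $\alpha\sigma$. By Lemma 3, the list contains a point with
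$$F'\le2\alpha^2\sigma^2,\qquad\nu\le\nu(z^\circ_{\mathcal U})+2\alpha\sigma,\qquad s\le2s^\circ. \tag{14}$$

For $z^\circ=z^*$, this point has $\nu\le(\sqrt3+2\alpha)\sigma\le2\sigma$, so its score is at most $4(1+4m)$. Hence line 1 succeeds, $\nu(\hat z)\le L\sigma$, and $\sigma^+\le\beta\sigma$.

*Signs.* Let $\hat z_{\mathcal E}$ attain the minimum that defines $F'(\hat z)$. Then $A_{\mathcal E}(\hat z_{\mathcal E}-z^*_{\mathcal E})$ is the orthogonal projection of $-A_{\mathcal U}(\hat z-z^*_{\mathcal U})$ onto the range of $A_{\mathcal E}$. Since $\|\hat z-z^*_{\mathcal U}\|\le(L+1)\sigma$, we get
$$\|\hat z_{\mathcal E}-z^*_{\mathcal E}\|\le\chi(L+1)\sigma .$$
By (13), $\hat z_{\mathcal E}$ is positive. So the extended vector $(\hat z,\hat z_{\mathcal E})$ lies in $\mathcal C$.

*The next reference.* By (R1), some solution $z^{**}$ lies within $\sigma^+$ of the extended vector. If $\sigma^+=0$, the output is therefore an exact solution. In all cases,
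$$\|z^{**}-z^*\|\le(1+\chi)(L+1)\sigma+\sigma^+\le3\chi L\sigma. \tag{15}$$
The old free coordinates of $z^{**}$ are thus at least $3\chi L\sigma\ge6\chi L\sigma^+$. The newly freed ones are at least $\sigma-\sigma^+\ge\sigma/2\ge6\chi L\sigma^+$. So $z^{**}$ satisfies (13) in the next iteration.

### C. Computational complexity

**Theorem 3.** *Let $G$ be given by a tree circuit of width $\omega$, with $\|G\|\le\kappa$. If the LCP satisfies (R1) and (R2), Algorithm 2 returns an exact solution in $(n+m)(\kappa\ell)^{O(\omega)}$ operations.*

*Proof.* It remains to bound the work. Index the iterations by $k$. Let $z^\infty$ be the output if the algorithm stops, and the limit of the reference solutions otherwise. This limit exists by (15), since $\sigma_{k+1}\le\beta\sigma_k$. In both cases, $z^\infty$ is a solution that vanishes on every removed coordinate. Summing (15) over the later iterations gives
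$$\|z^\infty_{\mathcal U_k}-\hat z_k\|\le\sigma_{k+1}+6\chi L\sigma_{k+1}\le\sigma_k. \tag{16}$$

Let $s_k$ count the contacts undecided at the start of iteration $k$ with $\|z_j^\infty\|\ge\alpha\sigma_k/\sqrt m$. By (16), a contact with $\|z_j^\infty\|\ge2\sigma_k$ is decided in line 3. Each contact is therefore counted in $O(\log(m/\alpha))$ iterations, and
$$\sum_ks_k=O(m\log(\kappa m)). \tag{17}$$

By (16), $\nu(z^\infty_{\mathcal U_k})\le\nu(\hat z_k)+\sigma_k\le(L+1)\sigma_k$. So we may take $z^\circ=z^\infty$ in (14). The resulting point has $\nu\le\nu(\hat z_k)+2\sigma_k$ and $s\le2s_k$. Its score is at least that of $\hat z_k$, which gives $1+4s(\hat z_k)\le4(1+8s_k)$. As both counts are integers,
$$s(\hat z_k)\le8s_k. \tag{18}$$

If $s_k=0$, then $\hat z_k=0$ and no contact is decided. In that case,
$$\sigma_{k+1}=\chi\sqrt{F'(0)}\le\chi\|z^\infty_{\mathcal U_k}\|\le\chi\sqrt m\,\max_{j\text{ undecided}}\|z_j^\infty\|.$$
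Since $\alpha\le1/\chi$, either the algorithm stops or $s_{k+1}\ge1$. By (17), it stops after $O(m\log(\kappa m))$ iterations.

By Lemma 3, iteration $k$ costs $O(1+s(\hat z_{k-1})+s(\hat z_k))\,t_0$, apart from the decisions, of which there are at most $m$ in total. Here $t_0=(\kappa\ell)^{O(\omega)}$. Equations (17) and (18) give the claimed bound. ∎

**Remark 4.** By Remark 1, Theorem 3 applies to planar Coulomb friction whenever the resulting LCP satisfies its hypotheses. A matrix of half-bandwidth $t$ has a circuit of width $O(t)$ on a path. So banded P-matrix LCPs are solved exactly in nearly linear time when $\kappa$ is bounded, and in polynomial time when $\kappa$ is polynomial in $m$. This settles the question of [12] only for such instances.

## VII. DISCUSSION AND LIMITATIONS

*Conditioning:* We do not obtain a nearly linear bound for all contact problems. Our bounds are polynomial in $\kappa$, and for hard contacts $\kappa$ can grow with $n$. Theorems 1 and 3 also exclude redundant hard contacts that carry load.

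For general tree circuits, some strong dependence on $\kappa$ is unavoidable. Consider a subset-sum instance $a^T\lambda=\tau$ with $k$ items and exactly one solution, and the LCP
$$w_j=1-\lambda_j\quad(j\le k),\qquad w_\pm=\pm(a^T\lambda-\tau)-\lambda_\pm .$$
Any state with residual $r$ is within $4\|r\|$ of a binary state $\lambda'$ with $|a^T\lambda'-\tau|\le(1+\|a\|)\|r\|$. It follows that the hypotheses of Theorem 3 hold with $\kappa=O(\sqrt k\,(1+\|a\|))$. Unique subset sum is NP-hard under randomized reductions [26]. So an algorithm whose bit complexity is polynomial in the input size and $\log\kappa$ would imply NP = RP. This example is not a Delassus matrix, and it says nothing about the convex case.

*Constants:* Algorithm 1 uses only small matrix operations and is a candidate for implementation. The exponents in Theorems 2 and 3 are far too large for direct use. We have not implemented any of the algorithms.

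*Arithmetic model:* As in [1], we count real arithmetic operations. We make no claim about the bit complexity or floating-point stability of our algorithms.

*Scope:* Contacts between distant links are covered only if $G$ still has a tree circuit of bounded width. Hard bilateral rows and circular friction cones are covered by Theorem 2, but not by the exact results.

## VIII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Early elimination extends from multipliers to contact modes. On a balanced cluster tree, each scale of the solution costs roughly as much as the number of contacts that appear at that scale. For bounded $\kappa$, this gives exact convex contact forces in nearly linear time. Under the regularity conditions of Section II-D, it also gives nearly linear time per bit for spatial Coulomb friction, and an exact solution in nearly linear time for planar friction.

### B. Future work

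The main open question is whether the dependence on $\kappa$ in Theorem 1 can be made logarithmic. It would also be useful to remove (R2), which would admit redundant contacts, and to replace the grids of Section V by a search small enough for simulators.

## REFERENCES

[1] A. S. Sathya, H. Bruyninckx, W. Decré, and G. Pipeleers, "Efficient constrained dynamics algorithms based on an equivalent LQR formulation using Gauss' principle of least constraint," arXiv:2310.00688, 2023.

[2] R. Featherstone, *Rigid Body Dynamics Algorithms*. Springer, 2008.

[3] D. Baraff, "Fast contact force computation for nonpenetrating rigid bodies," SIGGRAPH, 1994.

[4] D. Baraff, "Linear-time dynamics using Lagrange multipliers," SIGGRAPH, 1996.

[5] E. Todorov, "Convex and analytically-invertible dynamics with contacts and constraints: Theory and implementation in MuJoCo," ICRA, 2014.

[6] A. S. Sathya and J. Carpentier, "Constrained articulated body dynamics algorithms," *IEEE Trans. Robotics*, 2025.

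[7] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth," STOC, 2021.

[8] Y. Gu, Z. Song, and L. Zhang, "Faster algorithms for structured linear and kernel support vector machines," ICLR, 2025.

[9] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.*, 1986.

[10] B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465, 2026.

[11] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.

[12] B. Gärtner and M. Sprecher, "A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem," arXiv:1112.0217, 2011.

[13] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595, 2026.

[14] D. Baraff, "Coping with friction for non-penetrating rigid body simulation," SIGGRAPH, 1991.

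[15] O. Beker, A. R. Geist, M. Posa, M. Toussaint, J. Carpentier, and G. Martius, "A tutorial on complementarity-based contact models for robotics," arXiv:2611.26600, 2026.

[16] R. Featherstone, "A divide-and-conquer articulated-body algorithm for parallel O(log(n)) calculation of rigid-body dynamics," Parts 1 and 2, *Int. J. Robotics Res.*, 1999.

[17] S. Chandrasekaran, M. Gu, and T. Pals, "A fast ULV decomposition solver for hierarchically semiseparable representations," *SIAM J. Matrix Anal. Appl.*, 2006.

[18] A. Cohen, W. Dahmen, and R. DeVore, "Adaptive wavelet methods for elliptic operator equations: Convergence rates," *Math. Comp.*, 2001.

[19] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, 2013.

[20] A. Farfan, M. Ghadiri, and J. Yang, "Entrywise approximate solutions for SDDM systems in almost-linear time," arXiv:2511.16570, 2025.

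[21] M. Kearns, M. Littman, and S. Singh, "Graphical models for game theory," UAI, 2001.

[22] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, 2018.

[23] P. Alart and A. Curnier, "A mixed formulation for frictional contact problems prone to Newton like solution methods," *Comput. Methods Appl. Mech. Eng.*, 1991.

[24] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a P-matrix," *Linear Algebra Appl.*, 1990.

[25] G. N. Frederickson, "Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees," *SIAM J. Comput.*, 1997.

[26] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.
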